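# Multi-Class Classification: Minimax Error of a Hypothesis Class under Given Class Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how class probabilities affect the excess classification error in agnostic multi-class learning. For every hypothesis class closed under renaming of the labels, we show that the minimax error equals a weighted form of the Natarajan dimension, up to a factor $\ln^3 n$. For arbitrary classes we give an upper bound without logarithmic factors. For linear classifiers in $\mathbb R^d$, $d\ge3$, this bound is sharp for all class probabilities $p(1)\ge p(2)\ge\dots$: the minimax error has exact order $\sum_{y\ge2}\min\{p(y),\sqrt{d\,p(y)/n}\}$.

## 1 Introduction

Problems with many classes are rarely balanced. In text and image collections a few classes hold most of the examples, and most classes are seen only a few times. The number of classes $k$ then says little about the difficulty of learning. One would like to know the best possible error as a function of the class probabilities $p(1)\ge\dots\ge p(k)$.

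The known combinatorial theory takes the worst case over $p$. The Natarajan dimension determines the sample complexity up to a factor $\log k$ (Natarajan 1989; Ben-David et al. 1995; Daniely et al. 2015). For unbounded $k$ the DS dimension is needed as well (Brukhim et al. 2022; Cohen et al. 2025). For linear classifiers in $\mathbb R^d$ these results give excess error $\sqrt{dk/n}$ up to logarithms. Sharper bounds hold when the best risk is small (Hanneke et al. 2024; Mathiasen et al. 2026; Li et al. 2026). They cover two unbalanced classes, but they give no improvement when the frequent classes are noisy.

Reshetova (2016) found that for mirror descent on the hinge loss, after the scores are rescaled, $\sqrt k$ can be replaced by $\sum_y\sqrt{p(y)}$. This raises the question of the true dependence on $p$, for the classification error itself and for general hypothesis classes. We prove the following.

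* Place masses $\pi_i$ on a Natarajan-shattered set so that each label $y$ carries at most $p(y)$, and maximize $\sum_i\min\{\pi_i,\sqrt{\pi_i/n}\}$ over sets and masses. For every class closed under permutations of the labels, this maximum is the minimax excess error up to a factor $O(\ln^3n)$ that does not depend on $k$ (Theorem 3).
* For every class, the excess error is at most a constant times a weighted average of noiseless error bounds at smaller sample sizes, plus the usual deviation term (Theorem 2).
* For linear classifiers the minimax excess error is $\sum_{y\ge2}\min\{p(y),\sqrt{dp(y)/n}\}$ up to absolute constants (Theorem 4).

Discarding rare classes and applying a worst-case bound does not give these rates. For $p(y)\propto y^{-2}$ it gives $(d/n)^{1/3}$, while the true rate is $\sqrt{d/n}\,\ln(n/d)$.

Our learner turns rules for noiseless data into an agnostic rule. Hopkins et al. (2022) gave such a reduction at a single sample size. We use all dyadic sample sizes and combine them by PAC-Bayesian chaining (Audibert and Bousquet 2007). The main work is to describe cheaply which examples the competitor classifies correctly. One step of this description, the removal of unwanted examples by random subsampling, goes back to Clarkson and Shor (1989). The results are statistical, and the learner is not computationally efficient.

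Section 2 sets up the problem and Section 3 gives the reduction. Section 4 derives the bound without logarithms, together with its deviation probabilities. Section 5 contains the minimax rates, examples, and the case of unknown $p$.

## 2 Preliminaries

Let $\mathcal X$ be the instance set, let $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$, and let $\mathcal H$ be a nonempty class of classifiers $\mathcal X\to\mathcal Y$. We call $\mathcal H$ *symmetric* if $\sigma\circ h\in\mathcal H$ for all $h\in\mathcal H$ and all permutations $\sigma$ of $\mathcal Y$. We make the usual measurability assumptions.

An example is either a pair $(x,y)$ or a *blank*, on which no error is charged. For a probability vector $p$, let $\mathcal P(p)$ be the set of distributions $\mathbb P$ of examples in which each label $y$ has probability at most $p(y)$. Blanks allow a lower bound to leave part of a class unused. Our upper bounds cover, in particular, all distributions whose class probabilities are exactly $p$. For linear classifiers the lower bound will also use only such distributions.

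Write $K(g)=\{(x,y):g(x)=y\}$. The risk is $F(g)=\mathbb P\big((\mathcal X\times\mathcal Y)\setminus K(g)\big)$. The risk of a randomized classifier is averaged over its randomness. The minimax excess error from $n$ i.i.d. examples is

$$\mathcal E_n(\mathcal H,p)=\inf_{\hat g}\sup_{\mathbb P\in\mathcal P(p)}\Big(\mathbb EF(\hat g)-\inf_{h\in\mathcal H}F(h)\Big).$$

The output $\hat g$ need not belong to $\mathcal H$.

Triples $(x_i,a_i,b_i)_{i\le s}$ with $a_i\ne b_i$ are *shattered* if every choice of labels $y_i\in\{a_i,b_i\}$ is realized by some $h\in\mathcal H$. Put $\varphi(u)=\min\{u,\sqrt{u/n}\}$, which is increasing, concave and subadditive. Define

$$\Phi_n(\mathcal H,p)=\sup\Big\{\sum_i\varphi(\pi_i):\ (x_i,a_i,b_i)_i\text{ shattered},\ \pi_i>0,\ \sum_{i:\,y\in\{a_i,b_i\}}\pi_i\le p(y)\ \text{ for all }y\Big\}.$$

The empty family is allowed and has value $0$.

The letter $C$ denotes absolute constants, and $\|\cdot\|_q$ is the $L_q$ norm for $q\ge1$. If $\mathbb Ee^\zeta\le1$, then $\|\zeta_+\|_q\le q$. A binomial variable $\nu$ satisfies $\mathbb E2^\nu\le4^{\mathbb E\nu}$, so

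$$\Pr\{\nu>2\mathbb E\nu+u\}\le2^{-u},\qquad\|(\nu-2\mathbb E\nu)_+\|_q\le2q.\tag{1}$$

## 3 Oracle inequalities

We start with a form of PAC-Bayesian chaining. Let $\Pi$ be a distribution on a finite set of *paths* $\omega=(\omega_0,\dots,\omega_R)$. Let $g_0$ be a fixed classifier, and for $t\ge1$ let $g_t$ be a classifier determined by $(\omega_0,\dots,\omega_t)$. Denote by $\mathrm{KL}_t(Q)$ the relative entropy of the law of $(\omega_0,\dots,\omega_t)$ under $Q$ with respect to its law under $\Pi$.

**Lemma 1.** *Let $0<\eta_t\le1/2$. From $n'$ examples one can construct a distribution $\hat Q$ such that, for all $Q$,*

$$\mathbb E_{\hat Q}F(g_R)\le\mathbb E_QF(g_R)+\sum_{t=1}^R\Big(4\eta_t\,\mathbb E_Q\mathbb P\big(K(g_t)\triangle K(g_{t-1})\big)+\frac{2\mathrm{KL}_t(Q)+\zeta_t}{\eta_tn'}\Big).$$

*The variables $\zeta_t\ge0$ do not depend on $Q$, and $\|\zeta_t\|_q\le2q$.*

*Proof.* Let $\delta_t=1_{K(g_{t-1})}-1_{K(g_t)}$, so that $F(g_R)-F(g_0)=\sum_t\mathbb P\delta_t$. Let $\hat d_t$ be the sample mean of $\delta_t+\eta_t|\delta_t|$. Choose $\hat Q$ to minimize

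$$\sum_t\Big(\mathbb E_Q\hat d_t+\frac{\mathrm{KL}_t(Q)}{\eta_tn'}\Big).$$

We have $e^{u-u^2}\le1+u$ for $|u|\le1/2$, and $e^u\le1+u+u^2$ for $|u|\le1$. For each path these give

$$\mathbb Ee^{\eta_tn'(\mathbb P\delta_t-\hat d_t)}\le1,\qquad\mathbb Ee^{\eta_tn'(\hat d_t-\mathbb P\delta_t-4\eta_t\mathbb P|\delta_t|)}\le1.$$

Let $\zeta'_t$ and $\zeta''_t$ be the logarithms of the $\Pi$-averages of these two exponentials. By the Donsker–Varadhan inequality, for all $Q$,

$$\mathbb E_Q\mathbb P\delta_t\le\mathbb E_Q\hat d_t+\frac{\mathrm{KL}_t(Q)+\zeta_t'}{\eta_tn'},\qquad\mathbb E_Q\hat d_t\le\mathbb E_Q\big(\mathbb P\delta_t+4\eta_t\mathbb P|\delta_t|\big)+\frac{\mathrm{KL}_t(Q)+\zeta_t''}{\eta_tn'}.$$

Sum the first inequality over $t$ for $\hat Q$, use the minimality of $\hat Q$, and apply the second inequality to $Q$. Take $\zeta_t=(\zeta_t')_++(\zeta_t'')_+$. ∎

We now describe the reduction. Fix label sets $L_0=\{1\},L_1,\dots,L_M$ and rules $A_0,\dots,A_M$ that map samples to classifiers. The rule $A_0$ always returns the constant $1$, and so does every rule on the empty sample. Put $T_i=\sum_{y\notin L_i}p(y)$.

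Fix an integer $1\le N_0\le n$ and set $N_t=2^tN_0$. Let $J$ be the largest $t\ge1$ with $N_t\le\gamma n$, or $J=0$ if there is none. Here $\gamma\le1/8$ is an absolute constant chosen in the proof.

Given a competitor $h$, put $G=K(h)$. A *clean sample* is obtained from an i.i.d. sample by blanking every example outside $G$, and blanking each example in $G$ independently with probability $1/2$. Let $S_0$ be empty, and for $t\ge1$ let $S_t$ be a clean sample of length $N_t$. The mass missed by rule $i$ is

$$\mu_{t,i}=\mathbb P\{(x,y)\in G:\ y\in L_i,\ A_i(S_t)(x)\ne y\}.$$

Note that $\mu_{t,0}=0$.

**Theorem 1.** *There is a learner $\hat g$, depending only on $n$, $N_0$, the sets $L_i$ and the rules $A_i$, with the following property. Take any $p$, any $\mathbb P\in\mathcal P(p)$, any $h$ and any $q\ge1$. Take any indices $I_t\in\{0,\dots,M\}$ and numbers $\beta_{t,i}>0$ with $\sum_{i=1}^{I_t}\beta_{t,i}\le1$. Then*

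$$\big\|(F(\hat g)-F(h))_+\big\|_q\le C\sum_{t=0}^J\sqrt{\frac{N_t}n}\;W_t,$$

*where*

$$W_t=T_{I_t}+\frac q{N_t}+\sum_{i=1}^{I_t}\Big[\Big(\|\mu_{t,i}\|_q+\frac q{N_t}\Big)\ln\frac e{\beta_{t,i}}+\beta_{t,i}T_{i-1}\Big].$$

*Proof.* Put $\eta_t=\sqrt{N_t/n}$, so that $\eta_J^2>\gamma/2$. If $J=0$, return the constant $1$. Its excess error is at most $\mu_{0,I_0}+T_{I_0}\le W_0$. Assume from now on that $J\ge1$.

*The learner.* Split off blocks $B_1,\dots,B_J$ of sizes $N_1,\dots,N_J$. Keep the remaining $n'\ge n/2$ examples for Lemma 1, which we apply conditionally on the blocks with $R=J+1$.

A path consists of:

* an index $\omega_0=I_0$;
* pairs $\omega_t=(S_t,I_t)$ for $1\le t\le J$, where $S_t$ is the block $B_t$ with some positions blanked;
* a final choice $\omega_{J+1}=(t^*,i^*)$ with $0\le t^*\le J$ and $0\le i^*\le I_{t^*}$.

Write $g_{t,i}=A_i(S_t)$, $g_t=g_{t,I_t}$ and $g_{J+1}=g_{t^*,i^*}$. Then $g_0\equiv1$.

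The prior $\Pi$ chooses each index so that the value $I$ has probability at least $2^{-I-1}$, and it makes the final choice uniformly. To draw $S_{t+1}$ given $(S_t,I_t)$, define

$$U_i=K(g_{t,i})\cup\{(x,y):y\notin L_i\},\qquad0\le i\le I_t.$$

Since $U_0=\mathcal X\times\mathcal Y$, the *cells* $U_{i-1}\setminus U_i$, $1\le i\le I_t$, cover all pairs outside $U_{I_t}$. Mark the positions of $B_{t+1}$ that fall in $U_{I_t}$. Independently for each cell, choose a feasible size $j$ with probability at least $2^{-j-1}$, and mark a uniformly random set of $j$ positions that fall in that cell. Finally, keep each marked position with probability $1/2$ and blank all other positions.

The output $\hat g$ is the randomized classifier $g_{J+1}$ with $\omega\sim\hat Q$.

*The comparison distribution.* Under $Q$, the indices $I_t$ are those in the statement. Independently for each $t$, the sample $S_t$ keeps a uniformly random subset of the positions of $B_t$ that fall in $G$. Thus $S_t$ is a clean sample. For $i\le I_t$ put

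$$u_{t,i}=\mathbb E_Q\mathbb P(K(g_{t,i})\setminus G),\qquad v_{t,i}=\mathbb E_Q\mathbb P(G\setminus K(g_{t,i})),\qquad\Delta=\max_{t,i}(u_{t,i}-2v_{t,i})_+.$$

If $\Delta>0$, let $(t^*,i^*)$ attain this maximum. Otherwise let $(t^*,i^*)=(J,I_J)$. Write $u^*,v^*$ for the corresponding values, so that $\mathbb E_QF(g_{J+1})-F(h)=v^*-u^*$. The definitions give

$$v_{t,i}\le\mathbb E_Q\mu_{t,i}+T_i,\qquad\mathbb E_Q\mathbb P(K(g_{t,i})\triangle G)\le\Delta+3v_{t,i},\tag{2}$$

$$\mathbb P(G\setminus U_i)=\mu_{t,i},\qquad\mathbb E_Q\mathbb P(U_i\setminus G)\le\Delta+2\mathbb E_Q\mu_{t,i}+3T_i.\tag{3}$$

*The distance terms.* By (2) and the triangle inequality, the distance terms in Lemma 1 sum to at most

$$4\eta_{J+1}(\Delta+3v^*)+10\sum_{t=0}^J\eta_t(\Delta+3v_{t,I_t}).\tag{4}$$

Averaging over $Q$ is a conditional expectation and does not increase $L_q$ norms. Hence $\|v_{t,I_t}\|_q\le W_t$.

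*The entropy terms.* Let $c_t$ be the logarithm of the ratio between the conditional probabilities of $\omega_t$ under $Q$ and under $\Pi$. Then $c_0\le I_0+1$ and $c_{J+1}\le\sum_{t\le J}(I_t+1)$.

Fix $0\le t<J$, and let $\nu(E)$ count the positions of $B_{t+1}$ that fall in $E$. Suppose cell $i$ contains $j_i$ positions in $G$ and $j_i'$ positions outside $G$. With probability at least $\prod_i2^{-j_i-1}\binom{j_i+j_i'}{j_i}^{-1}$, the prior picks in every cell exactly the positions in $G$. The marked set then consists of all positions in $G$ and $\nu(U_{I_t}\setminus G)$ others.

For $0<\beta\le1$ we have $\binom{j+j'}j\le\beta^{-j}(1+\beta)^{j+j'}$, and so $\ln\binom{j+j'}j\le j\ln(e/\beta)+\beta j'$. Also $j_i\le\nu(G\setminus U_i)$ and $j_i'\le\nu(U_{i-1}\setminus G)$. Therefore

$$c_{t+1}\le I_{t+1}+1+\nu(U_{I_t}\setminus G)+\sum_{i=1}^{I_t}\Big[1+2\nu(G\setminus U_i)\ln\frac e{\beta_{t,i}}+\beta_{t,i}\,\nu(U_{i-1}\setminus G)\Big].$$

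The block $B_{t+1}$ is independent of $S_t$. By (1), each count $\nu(E)$ above is at most $2N_{t+1}\mathbb P(E)$ plus a nonnegative variable of $L_q$ norm at most $2q$. Using (3) and $\sum_i\beta_{t,i}\le1$, we get

$$\mathbb E_Qc_{t+1}\le I_{t+1}+1+N_{t+1}(4\Delta+Z_t),\qquad Z_t\ge0,\quad\|Z_t\|_q\le CW_t.$$

Now $\mathrm{KL}_t(Q)=\sum_{s\le t}\mathbb E_Qc_s$, the weights $1/(\eta_tn)=\eta_t/N_t$ decrease geometrically, and $I_t+1\le N_tW_t$. It follows that

$$\sum_{t=1}^{J+1}\frac{\mathrm{KL}_t(Q)}{\eta_tn'}\le C\sum_{t=0}^J\eta_t(\Delta+Z_t+W_t).\tag{5}$$

Since $q\le N_tW_t$, the terms with $\zeta_t$ have total $L_q$ norm at most $C\sum_t\eta_tW_t$.

*Conclusion.* We have $\sum_{t\le J+1}\eta_t\le5\sqrt\gamma$. Lemma 1, (4) and (5) give

$$F(\hat g)-F(h)\le(v^*-u^*)+C_1\sqrt\gamma\,(\Delta+v^*)+Z,\qquad\|Z\|_q\le C\sum_{t=0}^J\eta_tW_t,$$

where $C_1$ does not depend on $\gamma$. Fix $\gamma$ so that $C_1\sqrt\gamma\le1$.

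If $\Delta>0$, then $v^*-u^*=-(\Delta+v^*)$, so the first two terms have a nonpositive sum. If $\Delta=0$, their sum is at most $2v_{J,I_J}$, whose norm is at most $2W_J\le C\eta_JW_J$. ∎

## 4 Probability inequalities

Call a rule *order-free* if it ignores blanks and the order of the examples. It makes a *leave-one-out mistake* on an example of a sample if it misclassifies that example after training on the others.

Consider the finite samples that have labels in $\{1,\dots,m\}$ and are fitted exactly by some member of $\mathcal H$. Let $D(m)$ be the least number, possibly infinite, such that some order-free rule makes at most $D(m)$ leave-one-out mistakes on each of them. This is the quantity controlled by one-inclusion graphs (Daniely and Shalev-Shwartz 2014). It is nondecreasing in $m$, and $D(1)=0$.

**Lemma 2** (Aden-Ali et al. 2023). *If $L_i=\{1,\dots,m\}$, there is a rule $A_i$ such that $\|\mu_{t,i}\|_q\le32(D(m)+q)/N_t$ for all $h\in\mathcal H$ and $t\ge1$.*

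*Proof.* Blank the examples with labels above $m$, and call the result $z_1,\dots,z_N$. For $N/2<j\le N$, train the order-free rule on $z_1,\dots,z_{j-1}$. Let $X_j$ indicate its mistake on $z_j$, and put $\epsilon_j=\mathbb E[X_j\mid z_1,\dots,z_{j-1}]$. Then $\mathbb E\exp\sum_j(\epsilon_j/2-X_j)\le1$.

Now condition on the multiset $\{z_1,\dots,z_j\}$ and on $z_{j+1},\dots,z_N$. This determines $X_{j+1},\dots,X_N$, and $X_j=1$ has conditional probability at most $D(m)/j$. Hence $\mathbb E\exp\sum_jX_j\le e^{2D(m)}$.

By Cauchy–Schwarz, $\mathbb E\exp(\sum_j\epsilon_j/4)\le e^{D(m)}$, so $\|\sum_j\epsilon_j\|_q\le4(D(m)+q)$. The $j$th classifier misses mass $2\epsilon_j$. The plurality vote of these classifiers therefore misses mass at most $8\sum_j\epsilon_j/N$. ∎

Put

$$T(m)=\sum_{y>m}p(y),\qquad r(s)=\min_{1\le m\le k}\Big(T(m)+\frac{D(m)}s\Big).$$

The function $r(s)$ is the error bound obtained from $s$ noiseless examples by ignoring the labels above the best cutoff.

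**Theorem 2.** *Let $\mathcal H$ be any class, $q\ge1$ and $0\le\tau\le1$. There is a learner such that, for every $p$ with $1-p(1)\le\tau$ and every $\mathbb P\in\mathcal P(p)$,*

$$\Big\|\Big(F(\hat g)-\inf_{\mathcal H}F\Big)_+\Big\|_q\le\frac C{\sqrt n}\int_0^n\frac{r(s)}{\sqrt s}\,ds+C\min\Big\{\tau,\sqrt{\frac{q\tau}n}\Big\}.$$

*The vector $p$ need not be sorted.*

*Proof.* If $\tau\le q/n$, return the constant $1$. Otherwise apply Theorem 1 with $N_0=\lceil q/\tau\rceil$ and $I_0=0$. The term $t=0$ and the separate terms $q/N_t$ contribute at most $C\sqrt{q\tau/n}$.

For $i\ge1$ put $D_i=2^iq$ and $L_i=\{m:D(m)\le D_i\}$, and take $A_i$ from Lemma 2. Choose $M$ with $D_M>n$. The numbers $s_i=D_i/T_{i-1}\in(0,\infty]$ satisfy $s_{i+1}\ge2s_i$. Let $i_0$ be the first index with $s_{i_0}>n$.

For $t\ge1$ choose

$$I_t=\#\{i:s_i\le N_t\},\qquad\beta_{t,i}=\frac{s_i}{2N_t}.$$

Then $\sum_{i\le I_t}\beta_{t,i}\le1$. We have $D_i/N_t=T_{i-1}s_i/N_t$ for $i\le I_t$, and $u\ln(2e/u)\le Cu^{3/4}$ for $u\le1$. Hence

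$$W_t\le\frac q{N_t}+C\sum_{i=1}^{i_0}T_{i-1}\min\{1,(s_i/N_t)^{3/4}\},$$

where the summand $i=I_t+1$ accounts for $T_{I_t}$. Put $s_i'=\min\{s_i,n\}$. Summing geometric series in $t$ gives

$$\sum_{t=0}^J\sqrt{\frac{N_t}n}\,W_t\le C\sqrt{\frac{q\tau}n}+\frac C{\sqrt n}\sum_{i=1}^{i_0}T_{i-1}\sqrt{s_i'}.$$

The summand $i=1$ is at most $\sqrt{2q\tau}$. Let $i\ge2$. Every $m$ satisfies $T(m)\ge T_{i-1}$ or $D(m)>D_i/2$, so $r(s)\ge T_{i-1}/2$ for $s\le s_i$. Thus

$$T_{i-1}\sqrt{s_i'}\le C\int_{s_i'/2}^{s_i'}\frac{r(s)}{\sqrt s}\,ds.$$

These intervals lie in $[0,n]$ and have disjoint interiors for $i<i_0$. Sum over $i$ and let $F(h)$ decrease to $\inf_{\mathcal H}F$. ∎

Markov's inequality with $q=\ln(1/\delta)$ gives a deviation bound.

**Corollary 1.** *For $\delta\le1/e$, with probability at least $1-\delta$,*

$$F(\hat g)-\inf_{\mathcal H}F\le\frac C{\sqrt n}\int_0^n\frac{r(s)}{\sqrt s}\,ds+C\sqrt{\frac{\tau\ln(1/\delta)}n}.$$

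## 5 Class probability

From now on $p(1)\ge\dots\ge p(k)$, and we write $\Phi=\Phi_n(\mathcal H,p)$. The lower bound follows Assouad's method.

**Lemma 3.** *Take shattered triples and weights $\pi_i$ as in the definition of $\Phi$. Then $\mathcal E_n(\mathcal H,p)\ge\frac1{26}\sum_i\varphi(\pi_i)$.*

*Suppose also that for each $y$ there is an instance $z_y$ to which all the shattering hypotheses give the label $y$. Then the bound holds over distributions whose class probabilities are exactly $p$.*

*Proof.* Let $\epsilon_i=\min\{1/2,(10n\pi_i)^{-1/2}\}$. For a sign vector $\theta$ put

$$\mathbb P_\theta(x_i,a_i)=\frac{\pi_i(1+\theta_i\epsilon_i)}4,\qquad\mathbb P_\theta(x_i,b_i)=\frac{\pi_i(1-\theta_i\epsilon_i)}4.$$

In the first case the remaining mass goes to the blank. In the second case the remaining mass of label $y$, which is at least $5p(y)/8$, goes to $(z_y,y)$.

In both cases one of the shattering hypotheses is a Bayes classifier for $\mathbb P_\theta$. Disagreeing with it at $x_i$ costs at least $\pi_i\epsilon_i/2$.

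Flipping $\theta_i$ changes at most four atoms, each by $\pi_i\epsilon_i/2$. Two of them have mass at least $\pi_i/8$, and the others have mass at least $5\pi_i/8$. So the $\chi^2$-divergence is at most $5\pi_i\epsilon_i^2$, and the relative entropy between the laws of the two samples is at most $1/2$. By Pinsker's inequality, for uniformly random $\theta$, any learner disagrees with the Bayes label at $x_i$ with probability at least $1/4$. Its expected excess error is at least $\sum_i\pi_i\epsilon_i/8\ge\sum_i\varphi(\pi_i)/26$. ∎

For the upper bound we need a noiseless rule that exploits the class probabilities. We allow it to use only an estimate of them. Let $\lambda\ge\log_2(2n)$, and let $\hat p$ be a probability vector with

$$p(y)\le2\hat p(y)+\lambda/n,\qquad\hat p(y)\le2p(y)+\lambda/n\qquad\text{for all }y.\tag{6}$$

For $N\le n$, call $y$ *heavy* if $\hat p(y)\ge2\lambda/N$, and *light* otherwise. There are at most $N$ heavy labels, and they satisfy $\hat p(y)/4\le p(y)\le5\hat p(y)/2$. Light labels satisfy $p(y)\le5\lambda/N$, and therefore

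$$p(y)\le\sqrt{5\lambda n/N}\;\varphi(p(y)).\tag{7}$$

**Lemma 4.** *There is a rule, using $\hat p$ but not $p$, with the following property. For every $\mathbb P\in\mathcal P(p)$ and $h\in\mathcal H$, after training on a clean sample of length $N$, the expected mass of the pairs in $K(h)$ with heavy labels that it misclassifies is at most $C\lambda\sqrt{n/N}\,\Phi+1/N$.*

*Proof.* If no label is heavy, return the constant $1$. Otherwise blank the examples with light labels, and fix a linear order on $\mathcal X$.

If the test instance $x$ occurs in the sample, return its label. If not, sort the sample instances together with $x$, keeping repetitions. Let $V$ be the set of labelings of this list that are realized by $\mathcal H$, use only heavy labels, and use each label $y$ at most $6N\hat p(y)$ times. Predict by plurality among the members of $V$ that agree with the sample on all instances preceding $x$. Break ties in a fixed way.

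Suppose that $V$ shatters $s$ positions. For each $y$, some member of $V$ uses $y$ at every one of these positions whose pair contains $y$. So $y$ belongs to at most $6N\hat p(y)\le24Np(y)$ pairs. The weights $\pi_i=1/(24N)$ are then admissible in the definition of $\Phi$, which gives

$$s\le s_0:=24\sqrt{Nn}\,\Phi.$$

Natarajan's lemma states that a family of labelings of $a$ positions by $b$ labels, shattering at most $s$ positions, has at most $(ab^2)^s$ members (Shalev-Shwartz and Ben-David 2014, Lemma 29.4). Hence $\log_2|V|\le3\lambda s_0$.

Now take a clean sample of length $N+1$, with light labels blanked. The count of a heavy label $y$ has mean at most $5N\hat p(y)/2$. By (1), it exceeds $6N\hat p(y)$ with probability at most $4^{-\lambda}$. So, except with probability $1/(4n)$, the true labeling belongs to $V$.

The set $V$ is the same whichever non-blank example is left out. Going through the list in order, each leave-one-out mistake at least halves the number of members of $V$ that agree with the labels so far. When the true labeling is in $V$, there are thus at most $3\lambda s_0$ mistakes. By exchangeability, the expected missed mass is at most $2\big(3\lambda s_0/(N+1)+1/(4n)\big)$. ∎

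Put

$$\Psi=\sup_{h\in\mathcal H}\sum_{y\in h(\mathcal X),\ y\ge2}\varphi(p(y)).$$

**Theorem 3.** *For every symmetric class $\mathcal H$, every $p$ and every $n$,*

$$\tfrac1{26}\,\Phi_n(\mathcal H,p)\le\mathcal E_n(\mathcal H,p)\le C\ln^3(en)\,\Phi_n(\mathcal H,p).$$

*For an arbitrary class the lower bound still holds, and the upper bound holds with $\Phi+\Psi$ in place of $\Phi$.*

*Proof.* The lower bound is Lemma 3. For the upper bound take $\hat p=p$ and $\lambda=\log_2(2n)$, and let

$$a=\sup_{h\in\mathcal H}\sum_{y\in h(\mathcal X),\ y\ge2}p(y).$$

Subadditivity gives $\varphi(a)\le\Psi$. If $a\le1/n$, the constant $1$ has excess error at most $a=\varphi(a)$.

Otherwise apply Theorem 1 with $q=1$, $M=1$, $L_1=\mathcal Y$, the rule of Lemma 4, and

$$N_0=\lceil1/a\rceil,\qquad I_t=1,\qquad\beta_{t,1}=1/N_t.$$

Then $W_t\le C\lambda(\mathbb E\mu_{t,1}+1/N_t)$, and $\mu_{0,1}\le a$.

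For $t\ge1$, either label $1$ is heavy, or all labels are light and the rule returns the constant $1$. In both cases Lemma 4 and (7) give

$$\mathbb E\mu_{t,1}\le C\lambda\sqrt{n/N_t}\,(\Phi+\Psi)+1/N_t.$$

Since $J\le\lambda$, the expected excess error is at most

$$C\lambda^3(\Phi+\Psi)+C\lambda\sqrt{a/n}\le C\lambda^3(\Phi+\Psi).$$

It remains to show that $\Psi\le2\Phi$ for a symmetric class. Fix $h$, and for each $y\in h(\mathcal X)$ choose $x_y$ with $h(x_y)=y$. Take the labels $y\ge2$ in $h(\mathcal X)$ that have a given parity and positive probability. The transpositions of $y-1$ and $y$ are disjoint, so composing $h$ with their products shatters the triples $(x_y,y-1,y)$. The weights $p(y)$ are admissible because $p(y)\le p(y-1)$. Each parity therefore contributes at most $\Phi$. ∎

For linear classifiers no logarithm is lost. Let $\mathcal H_d$ consist of the maps $x\mapsto\arg\max_y\langle w_y,x\rangle$ on $\mathbb R^d$, with ties broken toward the smaller label.

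**Theorem 4.** *For all $d\ge3$, $k$, $n$ and $p$,*

$$\mathcal E_n(\mathcal H_d,p)\asymp\sum_{y=2}^k\min\Big\{p(y),\sqrt{\frac{d\,p(y)}n}\Big\}$$

*up to absolute constants. The same holds over distributions whose class probabilities are exactly $p$.*

*Proof.* We first recall why $D(m)\le d(m-1)$; compare Daniely and Shalev-Shwartz (2014). Set $w_1=0$. Choose $(w_2,\dots,w_m)$ of least Euclidean norm subject to

$$\langle w_y-w_c,x\rangle\ge1_{\{c<y\}}\qquad\text{for all examples }(x,y)\text{ and all }c\le m,$$

and predict among the labels $1,\dots,m$. If the sample is fitted by $\mathcal H_d$, shifting and rescaling the weights shows that the constraints are feasible. By the optimality conditions and Carathéodory's theorem for cones, at most $d(m-1)$ constraints determine the solution. Leaving out an example that supplies none of them causes no mistake.

It follows that $r(s)\le\sum_{y\ge2}\min\{p(y),d/s\}$. Moreover,

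$$\frac1{\sqrt n}\int_0^n\frac{\min\{u,d/s\}}{\sqrt s}\,ds\le4\min\Big\{u,\sqrt{\frac{du}n}\Big\}.\tag{8}$$

Theorem 2 with $q=1$ and $\tau=1-p(1)$ gives the upper bound, because $\varphi(\tau)\le\sum_{y\ge2}\varphi(p(y))$.

For the lower bound write $u(t)=(\cos(t/k),\sin(t/k))$, and let $e_1,\dots,e_{d-2}$ be the standard basis of $\mathbb R^{d-2}$. Given sign vectors $\theta_j\in\{\pm1\}^{d-2}$, put $w_{2j}=(u(2j),\theta_j)$, and put $w_y=(u(y),0)$ for odd $y$. Consider the instances

$$x_{j,l}=\big(u(2j-\tfrac12),\ \delta e_l\big),\qquad z_y=(u(y),0).$$

For small $\delta>0$, the point $x_{j,l}$ gets label $2j$ if $\theta_{j,l}=1$ and label $2j-1$ otherwise. The point $z_y$ always gets label $y$. Lemma 3 with $\pi_{j,l}=p(2j)/(d-2)$, omitting zero weights, gives the lower bound

$$\frac1{26}\sum_{j\le k/2}\min\Big\{p(2j),\sqrt{\frac{(d-2)p(2j)}n}\Big\}.$$

Since $p$ is nonincreasing, the even labels contribute at least half of the sum over $y\ge2$. ∎

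**Examples**

1. For linear classifiers and uniform $p$, the rate is $\min\{1,\sqrt{dk/n}\}$, with no factor $\log k$. Now let $p(y)\propto y^{-\alpha}$ with $\alpha>1$ fixed, and let $k\ge n\ge2d$. The rate is $(d/n)^{1-1/\alpha}$ for $\alpha<2$, it is $\sqrt{d/n}\,\ln(n/d)$ for $\alpha=2$, and it is $\sqrt{d/n}$ for $\alpha>2$.

2. Other classes obey other laws. Let $\mathcal H$ consist of the classifiers on the real line with at most $s$ constant pieces. Put $P_s=p(2)+\dots+p(s+1)$, where $p(y)=0$ for $y>k$. Any $s$ distinct points are shattered with any pairs of labels, and no $s+1$ points are. Charging each triple to its larger label gives $\sum_i\pi_i\le P_s$. Conversely, take triples of weight $\pi=P_s/(4s)$ and use the pair $(y-1,y)$ at most $\lfloor p(y)/(2\pi)\rfloor$ times. This is admissible and allows $s$ triples. Hence $\Phi\asymp\min\{P_s,\sqrt{sP_s/n}\}$, and by Theorem 3 this is the minimax rate up to logarithms.

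3. Symmetry cannot simply be dropped from Theorem 3. Let $k$ be even, let $p$ be uniform, and let $\mathcal H$ consist of the two maps $j\mapsto2j-1$ and $j\mapsto2j$ on $\{1,\dots,k/2\}$. Then $\Phi\le1/k$. But the problem includes guessing the direction of the bias of a coin, so $\mathcal E_n$ is of order $n^{-1/2}$.

Finally, the class probabilities can be learned from the data.

**Corollary 2.** *There are learners that use $2n$ examples, do not know $p$ or the order of its entries, and have the following expected excess errors for all $p$ simultaneously, whenever the class probabilities are exactly $p$:*

* *at most $C\ln^3(nk)\big(\Phi_n(\mathcal H,p)+n^{-1/2}\big)$ for a symmetric class $\mathcal H$;*
* *at most $C\sum_{y=1}^k\min\{p(y),\sqrt{dp(y)/n}\}$ for $\mathcal H_d$, which is the rate of Theorem 4 whenever $p(1)\le1/2$.*

*Proof.* Let $\nu_y$ be the number of occurrences of $y$ among the first $n$ examples. The other $n$ examples are used for learning.

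For the first claim take $\hat p(y)=\nu_y/n$. By Bernstein's inequality and a union bound, (6) holds with $\lambda=C\ln(nk)$, except with probability $1/n$. Repeat the proof of Theorem 3 with $N_0=1$, $I_0=0$ and an arbitrary default label. Then $W_0\le2$. The most probable label may now contribute to the light mass, which replaces $\Psi$ by $\Psi+\varphi(p(1))\le2\Phi+n^{-1/2}$. The other estimates are unchanged.

For the second claim order the labels by $\nu_y$, and apply Theorem 2 with $q=\tau=1$. The bound $d(m-1)$ holds for any set of $m$ labels. For $s\le n$ put $\kappa=nd/s\ge1$. Cutting off after the labels with $\nu_y\ge\kappa$, or after the first label if there are none, gives

$$r(s)\le\sum_y\Big(p(y)\,1_{\{\nu_y<\kappa\}}+\frac ds\,1_{\{\nu_y\ge\kappa\}}\Big).$$

We have $\Pr\{\nu_y\ge\kappa\}\le np(y)/\kappa$, and

$$\Pr\{\nu_y<\kappa\}\le2\kappa\,\mathbb E(1+\nu_y)^{-1}\le\frac{2\kappa}{np(y)}.$$

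Thus $\mathbb Er(s)\le3\sum_y\min\{p(y),d/s\}$, and (8) gives the bound. The additional term $n^{-1/2}$ is at most $\sum_y\varphi(p(y))$. If $p(1)\le1/2$, subadditivity shows that the summand $y=1$ is at most the sum of the others. ∎
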